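\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Probability}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Structured Additive Preprocessing and Superfast Diagonalization of Nonsymmetric Toeplitz, Toeplitz-like, and Banded Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
Pan and Zhao left open whether subcirculant augmentation and additive preprocessing, which preserve Toeplitz-like structure, work for every input. We show that they fail already for circulant inputs.
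\item
A random circulant preprocessor of a small norm succeeds for every Toeplitz input. The sum is Toeplitz, and its condition number, the condition number of its eigenvectors, and the reciprocals of its eigenvalue gaps are likely to be polynomially bounded.
\item
We obtain polynomial bounds also for Toeplitz-like, banded, and all other matrices with hierarchical low-rank structure, by adding a product of two thin Gaussian matrices at every node of the hierarchy.
\item
Consequently any such $n\times n$ matrix can be diagonalized with backward error $\delta$ in $n\log^{O(1)}(n/\delta)$ bit operations if its rank parameter is at most polylogarithmic. We assume neither symmetry nor diagonalizability. For a Toeplitz input the backward error is Toeplitz as well.
\item
This cost is optimal up to polylogarithmic factors. As far as we know, no subquadratic bound on the bit complexity has been proved before, even for the eigenvalues of nonsymmetric Toeplitz or tridiagonal matrices.
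\end{itemize}
\end{abstract}

\paragraph{\bf Math. Subject Classification:} 65F15, 65F35, 15B05, 60B20, 68Q25

\paragraph{\bf Key Words:} Additive preprocessing; Toeplitz matrices; Hierarchical matrices; Nonsymmetric eigenproblem; Superfast algorithms; Bit complexity

\section{Introduction}

\subsection{Structured additive preprocessing: outline}

Suppose that a normalized $n\times n$ matrix $A$ has numerical nullity $r$ and that $U$ and $V$ are Gaussian matrices with at least $r$ columns. Pan and Zhao \cite{PZ} prove that the matrices $(U~|~A)$ and $A+UV^T$ are then likely to be well-conditioned, and they use this to approximate singular spaces of $A$.

For a Toeplitz input this remedy has a price. It raises the displacement rank to order $r$, and so superfast (that is, nearly linear time) algorithms remain available only for small $r$. For this reason \cite[Section 6.2]{PZ} proposes subcirculant preprocessors. They performed well in tests and are supported there for average inputs, but the worst case is left open.

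Can one remove ill-conditioning from {\em every} structured matrix and keep the structure that makes it cheap to handle? We give three answers.
\begin{itemize}
\item Subcirculant preprocessors do not achieve this. For some circulant inputs all such preprocessors with at most $n/(2\pi)$ columns leave the condition number exponential in $r$ (Theorem \ref{thsub}).
\item For Toeplitz inputs it is enough to add a random circulant matrix of full rank and small norm (Theorem \ref{thcirc}).
\item For Toeplitz-like, banded, and general hierarchical inputs it is enough to apply the map $A\rightarrow A+UV^*$ recursively, with a small rank and a small norm (Theorem \ref{thhier}). This preserves hierarchical structure.
\end{itemize}

\subsection{Superfast diagonalization}

Both successful preprocessors do more than bound the norm of the inverse. They separate the eigenvalues and make the eigenvectors well-conditioned, and they do so for all blocks that arise in recursive halving of the matrix. This lets us apply divide and conquer to the nonsymmetric eigenproblem. Here is our main result; Section \ref{sdef} defines the matrix classes.

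\begin{theorem}\label{thmain}
Let $0<\delta,\epsilon<1/2$ and let a normalized complex $n\times n$ matrix $A$ be

(a) Toeplitz (then write $k=2$),

(b) Toeplitz-like with a generator of length $k$, or

(c) $k$-hierarchical, for example, banded with bandwidth at most $k/2$.

\noindent There is a randomized algorithm that performs
\begin{equation}\label{eqcost}
n\Big(k\log\frac{n}{\delta\epsilon}\Big)^{O(1)}
\end{equation}
bit operations and has the following property with a probability at least $1-1/n$. There exist matrices $E$ and $S$ and a diagonal matrix $\Lambda$ such that
$$A+E=S\Lambda S^{-1},\qquad \|E\|\le\delta,\qquad \max\{\|S\|,\|S^{-1}\|\}\le (nk/\delta)^{O(1)},$$
and the algorithm outputs approximations to $\Lambda$, $S$, and $S^{-1}$ within $\epsilon$. The latter two come in factored form and can be multiplied by a unit vector, within $\epsilon$, at the cost (\ref{eqcost}). In case (a) the matrix $E$ is circulant, and so $A+E$ is Toeplitz.
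\end{theorem}

In particular, every normalized Toeplitz matrix lies within $\delta$ of a {\em Toeplitz} matrix whose eigenvector matrix has condition number $(n/\delta)^{O(1)}$. Some perturbation is unavoidable, because a Jordan block belongs to all three classes.

\subsection{Some related works}

Davies \cite{D07} asked how well-conditioned the eigenvectors of a matrix can be made by a small perturbation. Banks, Kulkarni, Mukherjee, and Srivastava \cite{BKMS21} answered by means of dense Gaussian perturbations, and \cite{BGKS23} deduced diagonalization in nearly matrix multiplication time. Our guarantee is of the same type as that of \cite{BGKS23}. Sparse and deterministic regularization of eigenvectors is studied in \cite{SSZ24} and \cite{C26}, respectively. The papers \cite{SS21} and \cite{CDDR26} bound the smallest singular value under perturbations of low rank and with few random parameters, and \cite{PQ12} treats purely random Toeplitz and circulant matrices. These works do not yield a superfast eigensolver.

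For Hermitian inputs, the divide-and-conquer method of Cuppen \cite{C81} was stabilized and combined with the Fast Multipole Method \cite{GR87} by Gu and Eisenstat \cite{GE95}. Its superfast extensions to Hermitian hierarchical and Toeplitz matrices are in \cite{VXCB16} and \cite{OX22}. Jessup \cite{J93} explained why the method is unsafe without symmetry: the subproblems can be defective or ill-conditioned. The characteristic polynomial of a generic Toeplitz-like matrix can be computed in a subquadratic number of exact field operations \cite{KPSV21}, but these operations involve long numbers.

We borrow several techniques. Our recursion is that of \cite{C81} and \cite{GE95}. Root-finding through piecewise approximation of low degree follows Moroz \cite{M21}. The hierarchical structure of Toeplitz-like matrices in the Fourier basis is known from \cite{MRT05} and \cite{CGSXZ07}; see \cite{BKW25} for explicit rank bounds. The passage from two singular values to eigenvalue gaps follows \cite{BGKS23}. Section \ref{scirc} adapts ideas of \cite{AM93} and \cite{M96}. Section \ref{sstep} uses the western augmentation of \cite{PZ} and a Frobenius norm estimate of the kind in \cite[Section 10]{HMT11}.

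\subsection{Organization of the paper}

Part I (Sections \ref{smerge} and \ref{srec}) presents our algorithms under the assumption that all blocks have well-conditioned eigenproblems. In Part II (Sections \ref{scrit}--\ref{shier}) we enforce this assumption by preprocessing. In Part III (Sections \ref{sappl} and \ref{sconc}) we prove Theorem \ref{thmain}, give two applications, and list open questions. The Appendix collects auxiliary results.

\subsection{Some basic definitions}\label{sdef}

We work over $\C$ and assume that $n\ge2$. $\|M\|$ and $\|M\|_F$ are the spectral and Frobenius norms. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are continued by zeros. All constants in $O(\cdot)$ are absolute.

A {\em Gaussian} matrix has independent entries with the density $\pi^{-1}\exp(-|z|^2)$. For a random variable $\xi$ we write $\E_s(\xi)=(\E|\xi|^s)^{1/s}$.

An {\em $\ell$-bit number} has modulus at most $2^\ell$, and its real and imaginary parts are multiples of $2^{-\ell}$. Our algorithms read their inputs and sample their Gaussian values only to the precision that they need. A matrix is computed {\em within $\epsilon$} if the error has spectral norm at most $\epsilon$.

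$Z$ is the matrix of the cyclic down-shift. A {\em Toeplitz-like} matrix $A$ with a generator of length $k$ is given by its first column and by $n\times k$ matrices $G_A$ and $H_A$ such that $ZA-AZ=G_AH_A^*$. For a Toeplitz matrix, $ZA-AZ$ vanishes outside the first row and the last column, and so $k=2$.

A {\em Cauchy-like} matrix of length $k$ has the entries $g_i^Th_j/(s_i-t_j)$, where $g_i,h_j\in\C^k$ and $s_i\ne t_j$.

Halve the interval of the $n$ indices recursively, as evenly as possible, down to single indices. This defines a tree of height $\lceil\log_2n\rceil$ with $2n-1$ nodes $v$, and $\sum_v|v|\le n^2$. The children of a node $v$ are denoted $v'$ and $v''$.

\begin{definition}
A {\em splitting} of a matrix $M$ is a family of $|v|\times|v|$ matrices $L_v$ such that the {\em blocks}
$$M_v=L_v~\text{ at the leaves},\qquad M_v=\diag(M_{v'},M_{v''})+L_v~\text{ at the other nodes}$$
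give $M$ at the root. In the {\em natural} splitting all blocks are principal submatrices of $M$. A {\em $k$-hierarchical} matrix is given by $|v|\times k$ matrices $X_v$ and $Y_v$ that define its splitting $L_v=X_vY_v^*$.
\end{definition}

If $a_{ij}=0$ for $|i-j|>b\ge1$, then the natural splitting is $2b$-hierarchical. An input is {\em normalized} if all the numbers that define it have moduli at most 1.

\begin{definition}
A square matrix is {\em $K$-regular} if its norm is at most $K$, its eigenvalues $\mu_j$ are simple and lie at distances at least $1/K$ from each other, and its spectral projectors $P_j$ have norms at most $K$.
\end{definition}

\bigskip
\noindent{\Large\bf\em PART I: Superfast Algorithms}

\section{Diagonalization of a Diagonal Matrix with a Low-Rank Update}\label{smerge}

\subsection{Linking the update to augmentation}

{\bf Assumption 1.} Let $K\ge\max\{m,2\}$ and $p\ge\log_2K$.
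\begin{itemize}
\item $\Lambda=\diag(\lambda_i)_{i=1}^m$, $X,Y\in\C^{m\times k}$, and $x,y\in\C^m$ have norms at most $K$ and are filled with $O(p+\log k)$-bit numbers.
\item No open disc of radius $1/K$ contains $\lambda_i$ for more than two indices $i$.
\item The matrix $B=\Lambda+XY^*$ is $K$-regular, and $|y^*P_jx|\ge1/K$ for all its spectral projectors $P_j$.
\end{itemize}

Then $W=(P_1x~|~\dots~|~P_mx)$ is an eigenvector matrix of $B$, and the $j$th row of $W^{-1}$ is $y^*P_j/(y^*P_jx)$. The eigenvalues $\mu_j$ of $B$ may coincide with some of the $\lambda_i$.

Write $R=(zI-B)^{-1}=\sum_jP_j/(z-\mu_j)$. As in \cite[Section 5.1]{PZ}, we pass to an augmented matrix,
$$\mathcal A(z)=\begin{pmatrix}zI-\Lambda&X\\Y^*&I_k\end{pmatrix},\qquad
\mathcal A(z)^{-1}=\begin{pmatrix}R&-RX\\-Y^*R&I_k+Y^*RX\end{pmatrix}.$$
If $d(z)$ denotes the distance from $z$ to the spectrum of $B$, then
\begin{equation}\label{eqaug}
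\det\mathcal A(z)=\det(zI-B),\qquad \|\mathcal A(z)^{-1}\|\le K^{O(1)}/\min\{1,d(z)\}.
\end{equation}

\subsection{The algorithm and its cost}

\begin{algorithm}\label{algmerge} {\bf Diagonalization of a low-rank update.}
\begin{description}
\item[{\sc Input:}] The data of Assumption 1.
\item[{\sc Output:}] Approximations to the eigenvalues of $B$ and Cauchy-like approximations of length $k+1$ to $W$ and $W^{-1}$.
\item[{\sc Initialization:}] Set $\theta=2^{-c_1p}$ and $D=c_2kp$, where $c_1$ and then $c_2$ are chosen as sufficiently large integer constants.
\item[{\sc Computations:}] ~
\begin{enumerate}
\item Start with a square centered at $0$ whose side is a power of two in $[2K,4K)$. Call an index $i$ {\em near} for a square with center $c$ and side $h$ if $|\lambda_i-c|<5h$, and {\em far} otherwise. Keep cutting into four every square that has more than two near indices.
\item For every final square, select the near and far rows of $X$ and $Y$ and define
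$$f(z)=\det\begin{pmatrix}zI-\Lambda_{\rm near}&X_{\rm near}\\ Y_{\rm near}^*&I_k-Y_{\rm far}^*(zI-\Lambda_{\rm far})^{-1}X_{\rm far}\end{pmatrix}.$$
Approximate the polynomial of degree less than $D$ that interpolates $f$ at $D$ equally spaced points of the circle $|z-c|=2h$. Call the result $g$.
\item Compute the zeros of $g$ within $\theta^2/4$ and keep the computed values that lie within $h$ of $c$. Merge the lists from all squares. Retain one value $\tilde\mu_j$ from every group of values lying within $\theta^2$ of each other.
\item For every $j$ choose $e_j\in\{\theta,2\theta,3\theta\}$ such that $z_j=\tilde\mu_j+e_j$ is at a distance at least $\theta/2$ from all the $\lambda_i$. Write $R_j=(z_jI-B)^{-1}$. Output the values $\tilde\mu_j$ and approximate Cauchy-like representations of the matrix with the columns $e_jR_jx$ and of the matrix with the rows $y^*R_j/(y^*R_jx)$.
\end{enumerate}
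\end{description}
\end{algorithm}

\begin{theorem}\label{thmerge}
Under Assumption 1, Algorithm \ref{algmerge} computes the eigenvalues of $B$ and the matrices $W$ and $W^{-1}$ within $2^{-p}$ by using $m(kp)^{O(1)}$ bit operations. Its output consists of $O(kp)$-bit numbers.
\end{theorem}

\begin{proof}
{\em Stage 1.} A square with $5h\le1/K$ is not cut. Hence there are $O(\log K)$ levels, and $h>1/(10K)$ for all final squares. At each level an index is near for $O(1)$ squares. So there are $O(m\log K)$ squares, and we find their near indices by passing lists down the levels. The final squares cover the spectrum of $B$.

{\em Stage 2.} The matrix that defines $f$ has order at most $k+2$ and is the Schur complement of the block $zI-\Lambda_{\rm far}$ in $\mathcal A(z)$. Therefore $f$ is holomorphic for $|z-c|<5h$, and its zeros there are exactly the eigenvalues of $B$ in that disc. For $|z-c|\le4h$ the matrix has norm $K^{O(1)}$, and so $|f(z)|\le K^{O(k)}$. Its inverse is a submatrix of $\mathcal A(z)^{-1}$. Thus (\ref{eqaug}) gives a bound $f_-=2^{-O(kp)}$ such that
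\begin{equation}\label{eqlow}
|f(z)|\ge f_-\quad\text{if }|z-c|\le2h\text{ and }d(z)\ge\theta^2/4.
\end{equation}

The $l$th Taylor coefficient of $f(c+2hu)$ in $u$ has modulus at most $K^{O(k)}2^{-l}$. Hence the interpolation error for $|u|\le1$ is at most $K^{O(k)}2^{-D}$, which is less than $f_-/2$ for large $c_2$. Interpolation magnifies the errors of the sampled values by at most a factor of $D$. So, with sample points and values rounded to $O(kp)$ bits, we obtain
\begin{equation}\label{eqfg}
|f(z)-g(z)|<f_-\quad\text{for }|z-c|\le2h.
\end{equation}

To compute the samples, apply Lemma \ref{lefmm} once for each of the $k^2$ entries of $Y^*(zI-\Lambda)^{-1}X$, taking the sample points of all squares as the targets. At each target subtract the near terms that were included, of which there are at most two, and evaluate a determinant of order at most $k+2$. The total cost is $m(kp)^{O(1)}$.

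{\em Stage 3.} By (\ref{eqlow}) and (\ref{eqfg}), every zero of $g$ in the disc $|z-c|\le2h$ lies within $\theta^2/4$ of an eigenvalue. Conversely, let an eigenvalue lie in the square. Then $d(z)=\theta^2/4$ on the circle of radius $\theta^2/4$ about it, and by Rouch\'e's theorem $g$ has a zero inside this circle.

Thus every kept value lies within $\theta^2/2$ of an eigenvalue, and every eigenvalue is represented. The groups are at least $1/(2K)$ apart, and we identify them by sorting the values into grid cells. The zeros of each polynomial are approximated in $(kp)^{O(1)}$ bit operations, because this task takes time polynomial in the degree, the coefficient length, and the output precision (see, e.g., \cite{P02}).

{\em Stage 4.} The open discs of radius $\theta/2$ about the three candidates for $z_j$ are disjoint. Only the near values $\lambda_i$ of the square that produced $\tilde\mu_j$ can lie in them, and so one disc is empty. The expansion $R_j=\sum_lP_l/(z_j-\mu_l)$ and the bound $|\tilde\mu_j-\mu_j|\le\theta^2$ give
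$$\|e_jR_j-P_j\|\le\theta K^{O(1)}.$$
For large $c_1$ the two matrices of Stage 4 are therefore within $2^{-p-1}$ of $W$ and $W^{-1}$.

Write $\Delta_j=(z_jI-\Lambda)^{-1}$ and $T_j=I_k-Y^*\Delta_jX$. The Sherman--Morrison--Woodbury formula gives
$$R_jx=\Delta_j\big(x+XT_j^{-1}Y^*\Delta_jx\big),\qquad y^*R_j=\big(y^*+y^*\Delta_jXT_j^{-1}Y^*\big)\Delta_j.$$
Hence both matrices are Cauchy-like of length $k+1$. Their generators are obtained from the small matrices $(y~|~Y)^*\Delta_j(x~|~X)$, which Lemma \ref{lefmm} supplies for all $j$ at once. The matrix $T_j^{-1}$ is a block of $\mathcal A(z_j)^{-1}$ and so has norm $2^{O(p)}$, while $|e_jy^*R_jx|\ge1/(2K)$. Thus a precision of $O(kp)$ bits suffices, and the cost is again $m(kp)^{O(1)}$.
\end{proof}

\section{Recursive Diagonalization}\label{srec}

\subsection{Matrices with regular blocks}

\begin{algorithm}\label{algrec} {\bf Diagonalization along the tree.}
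\begin{description}
\item[{\sc Input:}] A bound $K\ge n$, a precision $p$, and $|v|\times k$ matrices $X_v$ and $Y_v$ of norms at most $K$ for all nodes $v$.
\item[{\sc Output:}] A diagonal matrix $\tilde\Lambda_v$ and factored matrices $\tilde S_v$ and $\tilde S_v^-$ for all $v$.
\item[{\sc Initialization:}] Generate independent Gaussian vectors $w_v\in\C^{|v|}$.
\item[{\sc Computations:}] At a leaf approximate the scalars $X_vY_v^*$, $w_v$, and $1/w_v$. Process the other nodes from the bottom up as follows.
\begin{enumerate}
\item Join the outputs of the two children into block diagonal matrices $\tilde\Lambda_0$, $\tilde S_0$, and $\tilde S_0^-$. Compute
$$\Lambda=\tilde\Lambda_0,\qquad (x~|~X)=\tilde S_0^-(w_v~|~X_v),\qquad (y~|~Y)=\tilde S_0^*(w_v~|~Y_v)$$
within $2^{-p}$, rounding the entries to $O(p+\log k)$ bits.
\item Apply Algorithm \ref{algmerge}, with a fixed power of $K$ in place of $K$. Denote its output by $\tilde\Lambda_v$, $\tilde W$, and $\tilde W^-$. Store $\tilde S_v=\tilde S_0\tilde W$ and $\tilde S_v^-=\tilde W^-\tilde S_0^-$ as products.
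\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{threc}
Suppose that all blocks $M_v$ of a splitting $(L_v)$ of a matrix $M$ are $K$-regular and that $\|L_v-X_vY_v^*\|\le2^{-p}$ for all $v$. Let $0<\epsilon<1$ and
$$p\ge\log_2(1/\epsilon)+c\log_2n\,\log_2K$$
for a sufficiently large constant $c$. Then the following holds with a probability at least $1-1/(4n)$.

(i) Algorithm \ref{algrec} computes within $\epsilon$ the three factors of a diagonalization $M=S\Lambda S^{-1}$ such that $\|S\|$ and $\|S^{-1}\|$ are $K^{O(1)}$.

(ii) It uses $n(kp)^{O(1)}$ bit operations, and so does the multiplication of any of its output matrices by a unit vector within $\epsilon$.
\end{theorem}

\begin{proof}
A spectral projector $P$ of $M_v$ has the form $\|P\|ab^*$, where $\|a\|=\|b\|=1$ and $\|P\|\ge1$. Also $\Prob\{|a^*w_v|^2\le t\}\le t$. There are at most $n^2$ projectors overall. So, with a probability at least $1-1/(4n)$,
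$$|w_v^*Pw_v|\ge1/(16n^3)\quad\text{and}\quad\|w_v\|^2\le8n^3$$
for all $v$ and $P$. Assume these bounds.

Let $S_v$ be the matrix with the columns $Pw_v$, ordered as in the output, and let $M_v=S_v\Lambda_vS_v^{-1}$. The rows of $S_v^{-1}$ are $w_v^*P/(w_v^*Pw_v)$. Hence $\|S_v\|$ and $\|S_v^{-1}\|$ are $K^{O(1)}$, with an exponent that does not depend on the height of $v$.

We claim that the outputs at the nodes of height at most $h$ approximate $\Lambda_v$, $S_v$, and $S_v^{-1}$ within $\eta_h=K^{c_0(h+1)}2^{-p}$ for a constant $c_0$. For the leaves this is clear. For large $c$, all the $\eta_h$ are less than $\epsilon$ and less than any prescribed fixed power of $1/K$.

For a node of height $h\ge1$ write $S_0=\diag(S_{v'},S_{v''})$. The matrix
$$B_0=S_0^{-1}M_vS_0=\diag(\Lambda_{v'},\Lambda_{v''})+S_0^{-1}L_vS_0$$
is $K^{O(1)}$-regular. For the vectors $x_0=S_0^{-1}w_v$ and $y_0=S_0^*w_v$, its eigenvector matrix from Section \ref{smerge} is $S_0^{-1}S_v$, and the values $y_0^*P_jx_0$ are the values $w_v^*Pw_v$ bounded above.

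By induction the computed $\Lambda+XY^*$, $x$, and $y$ lie within $K^{O(1)}\eta_{h-1}$ of $B_0$, $x_0$, and $y_0$. An open disc of radius $1/(4K)$ contains at most one computed eigenvalue of each child. By Lemma \ref{lepert}, Assumption 1 therefore holds with $K^{O(1)}$ in place of $K$.

Apply Theorem \ref{thmerge} to the computed data, regarded as exact. Then apply Lemma \ref{lepert} to compare the result with $B_0$. We find that $\tilde\Lambda_v$, $\tilde W$, and $\tilde W^-$ lie within $K^{O(1)}\eta_{h-1}$ of $\Lambda_v$, $S_0^{-1}S_v$, and $S_v^{-1}S_0$. Multiplication by $\tilde S_0$ and $\tilde S_0^-$ costs one more factor $K^{O(1)}$. None of these exponents depends on $c_0$, and so the claim and part (i) follow.

The matrices $\tilde S_v$ and $\tilde S_v^-$ are products of $O(\log n)$ block diagonal factors of norms $K^{O(1)}$, with scalar or Cauchy-like blocks. Rounding errors in applying them grow by at most $K^{O(\log n)}=2^{O(p)}$. By Lemma \ref{lefmm} we can apply them, or their adjoints, to a vector with the required accuracy in $|v|(kp)^{O(1)}$ bit operations. Sum this bound and that of Theorem \ref{thmerge} over the $O(\log n)$ levels to obtain part (ii).
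\end{proof}

\subsection{From Toeplitz-like to hierarchical structure}

Write $\zeta=\exp(2\pi\sqrt{-1}/n)$, $\Omega=\diag(\zeta^j)_{j=0}^{n-1}$, and $F=n^{-1/2}(\zeta^{-lj})_{l,j=0}^{n-1}$. The matrix $F$ is unitary, and $ZF=F\Omega$. Denote its columns by $f_j$ and write $\widehat A=F^*AF$. The following fact is known; we include a proof to account for the cost.

\begin{lemma}\label{lefour}
Let $A$ be a normalized Toeplitz or Toeplitz-like matrix with a generator of length $k$, and let $p\ge\log_2(nk)$. The matrices $L_v$ of the natural splitting of $\widehat A$ can be approximated within $2^{-p}$ by products $X_vY_v^*$ whose factors have $O(kp\log n)$ columns and norms $(nk)^{O(1)}$. This takes $n(kp)^{O(1)}$ bit operations.
\end{lemma}

\begin{proof}
We have $\Omega\widehat A-\widehat A\Omega=(F^*G_A)(F^*H_A)^*$. Hence $\widehat A_{ij}=g_i^Th_j/(\zeta^i-\zeta^j)$ for $i\ne j$, and FFT gives the vectors $g_i,h_j\in\C^k$. The vector of the row sums of $\widehat A$ is $\sqrt nF^*$ times the first column of $A$. So Lemma \ref{lefmm} gives the diagonal of $\widehat A$, which settles the leaves.

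View the children $v'$ and $v''$ as arcs of roots of unity. Cut $v'$ into $O(\log n)$ arcs, with lengths growing geometrically from both ends, so that the diameter of each arc is at most half of its distance to $v''$. Pick a point $c$ of such an arc, and let $\rho$ be $3/4$ of its distance to $v''$. For $i$ in that arc and $j\in v''$,
$$\frac1{\zeta^j-\zeta^i}=\sum_{l\ge0}\Big(\frac{\zeta^i-c}{\rho}\Big)^l\cdot\frac{\rho^l}{(\zeta^j-c)^{l+1}}.$$
The two factors have moduli at most $(2/3)^l$ and $n(3/4)^l$. Keep $O(p)$ terms and multiply them by the $k$ terms of $g_i^Th_j$. Treat the other off-diagonal block likewise.
\end{proof}

\bigskip
\noindent{\Large\bf\em PART II: Structured Additive Preprocessing}

\section{From Resolvent Bounds to Regularity}\label{scrit}

\begin{lemma}\label{lecrit}
Let $K_0\ge2$. Suppose that a random square matrix $M$ satisfies $\E\|M\|\le K_0$ and that, for all $z\in\C$ and $r>0$,

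(i) $\E\|(M-zI)^{-1}\|\le K_0$ and

(ii) the probability that at least two eigenvalues of $M$, counted with multiplicity, lie within $r$ of $z$ is at most $(K_0r)^{5/2}$.

\noindent Then, for $0<\eta\le1/2$, the matrix $M$ is $(K_0/\eta)^{O(1)}$-regular with a probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Write $\rho=3K_0/\eta$. By Markov's inequality and Tonelli's theorem, each of the bounds
$$\|M\|\le\rho,\qquad \int_{|z|\le\rho+1}\|(M-zI)^{-1}\|\,d{\rm Area}(z)\le\pi(\rho+1)^2\rho$$
fails with a probability at most $\eta/3$.

For $0<g\le1$, cover the disc $|z|\le\rho$ by $O(\rho^2/g^2)$ discs of radius $g$. Two eigenvalues in that disc at a distance at most $g$ lie within $2g$ of one of the centers. By (ii) this has probability $O(\rho^2K_0^{5/2}g^{1/2})$, which is at most $\eta/3$ for some $g=(\eta/K_0)^{O(1)}$.

Exclude the three bad events. Cauchy's formula gives
$$2\pi\|P_j\|\le\oint_{|z-\mu_j|=t}\|(M-zI)^{-1}\|\,|dz|\quad\text{for }0<t<g.$$
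Integrate in $t$ and obtain $\|P_j\|\le(\rho+1)^2\rho/(2g)$.
\end{proof}

\section{Analysis of Subcirculant and Circulant Preprocessing}

\subsection{Subcirculant preprocessors are not universal}

\begin{theorem}\label{thsub}
For $2\le r<n$, let $A=I-\sum_{j=0}^{r-1}f_jf_j^*$. This circulant matrix has nullity $r$, and its nonzero singular values equal 1. Let $U$ consist of the first $q$ columns of any circulant matrix $C$, and write $\gamma=\sqrt r\,\|C\|(\pi q/n)^{r-1}$. Then
$$\sigma_n\big((U~|~A)\big)\le\gamma\quad\text{and}\quad\sigma_n(A+UV^*)\le\gamma\|V\|~\text{ for all }V\in\C^{n\times q}.$$
\end{theorem}

\begin{proof}
It suffices to find $y\ne0$ such that $y^*A=0$ and $\|y^*U\|\le\gamma\|y\|$. Let $f_j^*C=c_jf_j^*$. If $c_j=0$ for some $j<r$, take $y=f_j$. Otherwise take
$$y^*=\sum_{j=0}^{r-1}(-1)^j\binom{r-1}{j}c_j^{-1}f_j^*.$$
Then $\|y\|\ge2^{r-1}/(\sqrt r\,\|C\|)$. The entries of $y^*U$ are $n^{-1/2}(1-\zeta^l)^{r-1}$ for $0\le l<q$, and so $\|y^*U\|\le(2\pi q/n)^{r-1}$.
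\end{proof}

The same proof applies to any $r$ consecutive frequencies. For odd $r$ we can center them at $0$, and then $A$ is real and symmetric.

\subsection{Circulant preprocessing of a Toeplitz matrix}\label{scirc}

\begin{theorem}\label{thcirc}
Let $T$ be a normalized $n\times n$ Toeplitz matrix, $0<\alpha\le1$, and $0<\eta\le1/2$. Let $C=F\diag(\xi_j)_jF^*$ be the circulant matrix with independent Gaussian eigenvalues $\xi_j$. Then

(i) $\E\|(T+\alpha C-zI)^{-1}\|\le6n^2/\alpha$ for all $z\in\C$, and

(ii) with a probability at least $1-\eta$, all blocks of the natural splitting of $F^*(T+\alpha C)F$ are $(n/(\alpha\eta))^{O(1)}$-regular.
\end{theorem}

\begin{proof}
Let $M$ be a principal submatrix of $\widehat T+\alpha\diag(\xi_j)_j$. Write $B=M-zI$ and $N=B^{-1}$. All principal submatrices of $B$ are nonsingular with probability 1. We first prove that the principal minors of $N$ satisfy
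\begin{equation}\label{eqminor}
\E_{3/2}(\det N_J)\le(3/\alpha)^{|J|}.
\end{equation}
Let $B^{(J)}$ denote $B$ with the rows and columns in $J$ deleted, so that $\det N_J=\det B^{(J)}/\det B$. For $j\in J$ we have $\det B=(\alpha\xi_j+a)\det B^{(j)}$, where $a$, $B^{(j)}$, and $B^{(J)}$ do not involve $\xi_j$. Integrate in $\xi_j$ by Lemma \ref{legauss}(i), and then apply induction to $B^{(j)}$ and $J\setminus\{j\}$. This proves (\ref{eqminor}).

Next we use Toeplitz structure. The reversal matrix $\Pi$ satisfies $T^T=\Pi T\Pi$ and $\Pi f_j=\zeta^j\bar f_j$. Hence
$$\widehat T_{ij}=f_j^TT^T\bar f_i=(\Pi f_j)^TT(\Pi\bar f_i)=\zeta^{j-i}\widehat T_{ji},$$
that is, $\widehat T^T=\Omega\widehat T\Omega^{-1}$. This relation survives the addition of a diagonal matrix, the restriction to a principal submatrix, and inversion. Therefore $|N_{ij}|=|N_{ji}|$, and for $i\ne j$
$$|N_{ij}|\le|N_{ii}N_{jj}|^{1/2}+|\det N_{\{i,j\}}|^{1/2}.$$
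By (\ref{eqminor}) and the Cauchy--Schwarz inequality, $\E|N_{ij}|\le6/\alpha$ for all $i$ and $j$. So $\E\|N\|\le6n^2/\alpha$, which includes part (i).

Now write $\theta=\alpha/(3n)$ and $\Xi=\sum_J\theta^{|J|}|\det N_J|$. By (\ref{eqminor}), $\E_{3/2}(\Xi)\le(1+1/n)^n<e$. The polynomial $\det(I+t\theta N)$ equals 1 at $t=0$ and has modulus at most $\Xi$ for $|t|=1$. Jensen's formula gives
$$\prod_j\max\{1,\theta/|\mu_j-z|\}\le\Xi$$
for the eigenvalues $\mu_j$ of $M$. If two of them lie within $r$ of $z$, then $\Xi\ge(\theta/r)^2$. This has probability at most $e^{3/2}(r/\theta)^3\le(5nr/\alpha)^3$.

Finally, $\E\|M\|\le n+\sqrt n$. Thus Lemma \ref{lecrit} applies with $K_0=6n^2/\alpha$. Apply it to every block, with $\eta/(2n)$ in place of $\eta$.
\end{proof}

\begin{remark}
The symmetry $|N_{ij}|=|N_{ji}|$ matters. If we add $\diag(d_j)_j$ with $0<|d_j|\le1/2$ to a nilpotent Jordan block, the inverse has an entry of modulus at least $2^n$. So a random diagonal does not suffice for banded or hierarchical inputs.
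\end{remark}

\section{Analysis of Hierarchical Additive Preprocessing}\label{shier}

Throughout this section $\nu=k+16$, $q=8\nu$, and $0<\alpha\le1$.

\subsection{A single step of preprocessing}\label{sstep}

An update of rank $k$ can create $k$ small singular values, and additive preprocessing removes them. If we only track the norm of the inverse, we lose a polynomial factor at every level of the tree, and hence $n^{O(\log n)}$ overall. Instead we track the tail of the singular values of the inverse, which loses only a constant factor per level. Write
$$\tau_j(M)=\Big(\sum_{i>j}\sigma_i(M)^2\Big)^{1/2},\qquad \psi(M)=\max\{1,~\sigma_1(M),~\sigma_1(M)\sigma_2(M)\}.$$
Recall that $\tau_j(M)$ is the Frobenius distance from $M$ to the matrices of rank at most $j$ and that $\psi(MM')\le\psi(M)\psi(M')$.

\begin{theorem}\label{thstep}
Let $B\in\C^{m\times m}$ be nonsingular, $X,Y\in\C^{m\times k}$, and $\beta=\tau_{2\nu}(B^{-1})$. Let $U$ and $V$ be independent Gaussian $m\times q$ matrices, where we allow $m<q$. Then $C=B+XY^*+\alpha UV^*$ is nonsingular with probability 1, and for an absolute constant $c$

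(i) $\E_8(\tau_\nu(C^{-1}))\le c\,(\beta+1/\alpha)$,

(ii) $\E_{5/4}(\psi(C^{-1}))\le c\,q^5(\beta+1/\alpha)^2$.
\end{theorem}

\begin{proof}
The determinant of $C$ is a polynomial in the entries of $U$ and $V^*$. It is nonzero where $\alpha UV^*=-XY^*$, and hence with probability 1. Write $A=B+XY^*$ and $H=\alpha C^{-1}U$.

{\em A right inverse of the augmented matrix $(U~|~A)$.} Write $B^{-1}=R_0+R_1$, where $\rank R_0\le2\nu$ and $\|R_1\|_F=\beta$. Let $Q$ be an orthonormal basis for the span of the columns of $R_0^*$ and $(B^{-1})^*Y$. It has at most $3\nu$ columns, and so the Gaussian matrix $Q^*U$ has full row rank. Define
$$T_1=(Q^*U)^+Q^*,\qquad T_2=I-UT_1,\qquad G=B^{-1}T_2.$$
Then $Q^*T_2=O$. Consequently $G=R_1T_2$ and $Y^*G=O$. Hence $AG=T_2$, that is, $UT_1+AG=I$. Multiply this equation by $C^{-1}$ and substitute $C^{-1}A=I-HV^*$ to obtain
\begin{equation}\label{eqinv}
C^{-1}=G+H\Phi\quad\text{for}\quad\Phi=T_1/\alpha-V^*G.
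\end{equation}

{\em The matrices $G$ and $\Phi$.} By Lemma \ref{legauss}(iii), $\E_{16}(\|T_1\|_F)\le1$. Write $R_2=R_1(I-QQ^*)$. Since $Q^*T_2=O$, we have $G=R_2-R_2UT_1$. Here $R_2U$ is independent of $T_1$, and $V$ is independent of $G$. So Lemma \ref{legauss}(ii) gives
\begin{equation}\label{eqG}
\E_{16}(\|G\|_F)\le3\beta,\qquad \E_{16}(\|\Phi\|_F)\le1/\alpha+6\sqrt q\,\beta.
\end{equation}

{\em The matrix $H$.} Condition on $U$. Since $AH=\alpha U(I-V^*H)$, the columns of $H$ lie in the space of the vectors $x$ such that $Ax$ is in the range of $U$. This space does not depend on $V$. Its dimension is $\rank U\le q$, because $(U~|~A)$ has full row rank. Replacing $A$ by $A\Theta$ and $V$ by $\Theta^*V$ for a unitary matrix $\Theta$ replaces $H$ by $\Theta^*H$. So, in estimating the singular values of $H$, we may assume that $H$ vanishes outside its first $q$ rows.

Consider a $j\times j$ submatrix $H_{\mathcal I,\mathcal J}$. Condition on all the entries of $V$ except those of $W=(V_{\mathcal I,\mathcal J})^*$. Choose a value $W_0$ for which $C$ is nonsingular, and let $H_0$ be the corresponding value of $H_{\mathcal I,\mathcal J}$. The resolvent identity gives
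$$\big(I+H_0(W-W_0)\big)H_{\mathcal I,\mathcal J}=H_0,$$
and the first factor is nonsingular whenever $C$ is. Thus $\det H_{\mathcal I,\mathcal J}$ is either zero or equal to $1/\det(H_0^{-1}-W_0+W)$. Lemma \ref{legauss}(i) therefore bounds its moments.

The product $\sigma_1(H)\cdots\sigma_j(H)$ is at most the sum of the moduli of the $j\times j$ minors of $H$, and at most $\binom qj^2$ of them are nonzero. For $j=\nu$ we get
$$\E\big(\sigma_\nu(H)^\nu\big)\le\binom q\nu^2\frac{\pi^{\nu/2}}{\sqrt{\nu!}}\le\Big((8e)^2\sqrt{\pi e/\nu}\Big)^\nu.$$
Recall that $\nu\ge16$, use also $j=1$ and $j=2$, and obtain
\begin{equation}\label{eqH}
\E_{16}(\sigma_\nu(H))=O(1/\sqrt q),\qquad \E_{3/2}(\psi(H))=O(q^4).
\end{equation}

{\em Conclusion.} The matrix $H$ lies within $\sigma_\nu(H)$ of a matrix of rank less than $\nu$. So (\ref{eqinv}) implies that
$$\tau_\nu(C^{-1})\le\|G\|_F+\sigma_\nu(H)\|\Phi\|_F.$$
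Part (i) follows from (\ref{eqG}), (\ref{eqH}), and the Cauchy--Schwarz inequality; the factors $\sqrt q$ cancel. Furthermore, $C^{-1}=(I~|~H)\begin{pmatrix}G\\\Phi\end{pmatrix}$, and so
$$\psi(C^{-1})\le2\psi(H)\,(1+\|G\|_F+\|\Phi\|_F)^2.$$
Part (ii) follows from H\"older's inequality, because $2/3+1/8<4/5$.
\end{proof}

\subsection{Preprocessing at all nodes}

\begin{theorem}\label{thhier}
Let $A$ be an $n\times n$ $k$-hierarchical matrix whose factors $X_v$ and $Y_v$ have norms at most $\Gamma\ge1$, and let $0<\eta\le1/2$. Define a $(k+q)$-hierarchical matrix $M$ by the splitting
$$L_v=X_vY_v^*+\alpha U_vV_v^*,$$
where all $U_v$ and $V_v$ are independent Gaussian $|v|\times q$ matrices. Then $\E\|M-A\|\le\alpha qn^2$, and with a probability at least $1-\eta$ all blocks $M_v$ are $(nk\Gamma/(\alpha\eta))^{O(1)}$-regular.
\end{theorem}

\begin{proof}
We have $\E\|U_vV_v^*\|\le q|v|$. This proves the first claim and shows that $\E\|M_v\|\le2n\Gamma^2+qn^2$.

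Fix $z$ and write $N_v=(M_v-zI)^{-1}$ and $t_v=\E_8(\tau_\nu(N_v))$. At a leaf apply Theorem \ref{thstep} with $B=1$ and $\beta=0$, absorbing the remaining scalar into $XY^*$. At any other node condition on the blocks of its children, and apply the theorem with $B=\diag(M_{v'},M_{v''})-zI$. By induction this matrix is nonsingular with probability 1, and
$$\beta\le\tau_\nu(N_{v'})+\tau_\nu(N_{v''}).$$
Part (i) gives $t_v\le c/\alpha$ at the leaves and $t_v\le c\,(t_{v'}+t_{v''}+1/\alpha)$ elsewhere. The tree has height $\lceil\log_2n\rceil$, and so $t_v\le n^{O(1)}/\alpha$ for all $v$.

Now part (ii) gives $\E_{5/4}(\psi(N_v))\le K_0$ for some $K_0=(nk\Gamma/\alpha)^{O(1)}$ that does not depend on $z$. Increase $K_0$ so that it also bounds $\E\|M_v\|$. Then $\E\|N_v\|\le K_0$.

If two eigenvalues of $M_v$ lie within $r$ of $z$, Weyl's inequality gives $\sigma_1(N_v)\sigma_2(N_v)\ge r^{-2}$. This has probability at most $(K_0r^2)^{5/4}\le(K_0r)^{5/2}$. Apply Lemma \ref{lecrit} to every block, with $\eta/(2n)$ in place of $\eta$.
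\end{proof}

\bigskip
\noindent{\Large\bf\em PART III: The Main Theorem, Applications, and Summary}

\section{Superfast Diagonalization and Its Applications}\label{sappl}

\subsection{Proof of Theorem \ref{thmain}}

{\em Case (c).} Apply Theorem \ref{thhier} with $\alpha=\delta/(4qn^3)$ and $\eta=1/(4n)$, and write $E=M-A$. For a suitable $K=(nk/\delta)^{O(1)}$, each of the following properties fails with a probability at most $1/(4n)$:
\begin{itemize}
\item $\|E\|\le\delta$;
\item all factors $(X_v~|~\alpha U_v)$ and $(Y_v~|~V_v)$ have norms at most $K$;
\item all blocks $M_v$ are $K$-regular.
\end{itemize}
Apply Theorem \ref{threc} with $p=O(\log(1/\epsilon)+\log n\log K)$. The overall failure probability is at most $1/n$. Stopping the computation when it exceeds the bound (\ref{eqcost}) makes that bound unconditional.

{\em Case (b).} By Lemma \ref{lefour}, compute a hierarchical matrix within $\delta/2$ of $\widehat A$. Its factors have $O(k\log n\log(nk/\delta))$ columns and norms $(nk)^{O(1)}$. Proceed as in case (c), with $\delta/2$ in place of $\delta$. Append $F$ and $F^*$ to the factored output, and apply them by FFT.

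{\em Case (a).} Apply Theorem \ref{thcirc} with $\alpha=\delta/(4n^2)$ and $\eta=1/(4n)$, and write $E=\alpha C$. Since $\E\|C\|\le\sqrt n$, with a probability at least $1-1/(2n)$ we have $\|E\|\le\delta$ and all blocks of the natural splitting of $F^*(A+E)F$ are $K$-regular, for $K=(n/\delta)^{O(1)}$.

Choose $K$ so that it also bounds the norms of the factors in Lemma \ref{lefour}, which do not grow with $p$, and then choose $p$ by Theorem \ref{threc}. Compute the factors by Lemma \ref{lefour}, add the values $\alpha\xi_j$ at the leaves, and apply Theorem \ref{threc}. That theorem approximates a diagonalization of the exact matrix $F^*(A+E)F$. So the truncation in Lemma \ref{lefour} does not enter $E$, which stays circulant. Append $F$ and $F^*$ as before. \qed

\subsection{Leading and trailing singular spaces}

For Toeplitz-like inputs, we now solve the main computational problem of \cite{PZ} at a cost that does not depend on the numerical nullity.

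\begin{corollary}
Let $A$ be a normalized Toeplitz-like matrix with a generator of length $k$. Suppose that $\sigma_\rho(A)^2-\sigma_{\rho+1}(A)^2\ge\gamma$ for given $0<\rho<n$ and $0<\gamma\le1$. With a probability at least $1-1/n$, we can compute factored bases whose ranges lie within an angle $\epsilon<1/2$ of the leading and trailing right singular spaces of dimensions $\rho$ and $n-\rho$. The bases have condition numbers $(nk/(\gamma\epsilon))^{O(1)}$, and the cost is $n(k\log(n/(\gamma\epsilon)))^{O(1)}$ bit operations.
\end{corollary}

\begin{proof}
We have $ZA^*A-A^*AZ=ZH_AG_A^*ZA+A^*G_AH_A^*$. Thus $O(k)$ fast multiplications by vectors give a generator of length $2k$ and the first column of $A^*A$. After scaling by a polynomial factor, Theorem \ref{thmain} diagonalizes $A^*A+E$ with $\|E\|\le\delta=\gamma\epsilon/8$.

Integrate the difference of the resolvents of $A^*A$ and $A^*A+E$ along the vertical line through the middle of the gap. This shows that their spectral projectors for either half-plane differ by at most $2\delta/\gamma$. Hence the columns of $S$ for the $\rho$ eigenvalues with the largest real parts, and the remaining columns, are the required bases. It suffices to compute them within $(\gamma\epsilon/(nk))^{O(1)}$.
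\end{proof}

\subsection{High powers of a structured matrix}

The next result bounds the forward error. It covers, for example, the distribution after $N$ steps of any Markov chain with a banded transition matrix, where $\Gamma=\sqrt n$.

\begin{corollary}
Let $A$ be as in Theorem \ref{thmain} and let $\|A^j\|\le\Gamma$ for $0\le j\le N$. For a unit vector $b$, we can compute $A^Nb$ within $\epsilon<1/2$, with a probability at least $1-1/n$, in $n(k\log(nN\Gamma/\epsilon))^{O(1)}$ bit operations.
\end{corollary}

\begin{proof}
Take $\delta=\epsilon/(4N\Gamma^2)$. Expanding the power gives
$$\|(A+E)^N-A^N\|\le\Gamma\big((1+\Gamma\delta)^N-1\big)\le\epsilon/2.$$
In particular $\|\Lambda^N\|\le\Gamma+1$. So the evaluation of $S\Lambda^NS^{-1}b$, with the scalar powers computed by repeated squaring, magnifies small errors in its three factors by at most $(nkN\Gamma/\epsilon)^{O(1)}$.
\end{proof}

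\section{Conclusions}\label{sconc}

Subcirculant preprocessors of low rank cannot handle all Toeplitz inputs. Structured preprocessors of full rank and small norm can, and they regularize the whole eigenproblem. This brings its bit complexity down to nearly linear, without any symmetry.

Our results are asymptotic. We have not optimized the exponents or tested the algorithms. The following questions remain open.
\begin{itemize}
\item For a general Toeplitz-like input our preprocessor keeps the hierarchical structure in the Fourier basis, but not the displacement rank. Does a random circulant suffice for every fixed displacement rank?
\item Our perturbations are complex. Can they be chosen real for real inputs?
\item How small can the exponents in Theorems \ref{thcirc} and \ref{thhier} be made?
\end{itemize}

\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{Cauchy Sums and a Perturbation Bound}

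The first lemma is a simple form of the multipole method \cite{GR87}.

\begin{lemma}\label{lefmm}
Given at most $N$ sources $\lambda_i$, weights $a_i$, and targets $z_j$, all of them $\ell$-bit numbers with $\ell\ge\log_2(2N)$, we can compute all sums $\sum_{i:\lambda_i\ne z_j}a_i/(z_j-\lambda_i)$ within $2^{-\ell}$ in $N\ell^{O(1)}$ bit operations.
\end{lemma}

\begin{proof}
Use the nested dyadic grids with sides $2^{\ell+1},\dots,2^{-\ell-2}$. Call two squares of one grid neighbors if they coincide or touch. In the coarsest grid all occupied squares are neighbors. In the finest grid distinct $\ell$-bit numbers never lie in neighbors.

For a target $z$, assign each source $\lambda_i\ne z$ to its square in the first grid where that square is not a neighbor of the square of $z$. This uses at most 27 squares of each grid, each with all of its sources. If $c$ is the center of such a square, then $|\lambda_i-c|\le|z-c|/2$, and the square contributes
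$$\sum_{l\ge0}(z-c)^{-l-1}\sum_ia_i(\lambda_i-c)^l.$$
It suffices to keep $O(\ell)$ terms. Precompute the inner sums for all occupied squares and store them in sorted lists. The cost is $\ell^{O(1)}$ per source and per target.
\end{proof}

\begin{lemma}\label{lepert}
Let $B$ be a $K$-regular matrix of order at most $K$, where $K\ge2$. If $\|\tilde B-B\|=\eta\le K^{-c}$ for a sufficiently large constant $c$, then $\tilde B$ is $2K$-regular. Its eigenvalues and spectral projectors lie within $\eta K^{O(1)}$ of those of $B$.
\end{lemma}

\begin{proof}
On the circle $|z-\mu_j|=1/(2K)$ we have $\|(zI-B)^{-1}\|\le2K^3$. By the Neumann series, the resolvents of $B$ and $\tilde B$ differ there by at most $8K^6\eta$. Integration gives a spectral projector $\tilde P_j$ of $\tilde B$ with $\|\tilde P_j-P_j\|\le4K^5\eta<1$. So $\tilde P_j$ has rank one, and the corresponding eigenvalue is ${\rm trace}(\tilde B\tilde P_j)$.
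\end{proof}

\section{Moments of Gaussian Matrices}

\begin{lemma}\label{legauss}
Let $W$ be a Gaussian matrix.

(i) If $W$ is $j\times j$ and $M$ is fixed, then
$$\E_1\big(1/\det(M+W)\big)\le\pi^{j/2}/\sqrt{j!}\quad\text{and}\quad\E_{3/2}\big(1/\det(M+W)\big)\le3^j.$$

(ii) $\E_{16}(\|MWM'\|_F)\le2\|M\|_F\|M'\|_F$ for fixed matrices $M$ and $M'$.

(iii) If $W$ is $\rho\times8\nu$, where $\rho\le3\nu$ and $\nu\ge4$, then $\E_{16}(\|W^+\|_F)\le1$.
\end{lemma}

\begin{proof}
Let $g_i$ be a Gaussian vector in $\C^i$. Then $\E\|g_i\|^{-s}=\Gamma(i-s/2)/\Gamma(i)$ for $0<s<2i$, where $\Gamma(\cdot)$ is the Gamma function. A shift of $g_i$ cannot increase this moment, because a centered ball has the largest Gaussian measure among its translates.

(i) The modulus of the determinant is the product of the distances from each column to the span of the preceding ones. Given the preceding columns, these distances are the norms of shifted Gaussian vectors of dimensions $j,j-1,\dots,1$. It remains to note that $\Gamma(i-1/2)/\Gamma(i)\le\sqrt{\pi/i}$ and $\Gamma(i-3/4)/\Gamma(i)\le\Gamma(1/4)<3^{3/2}$.

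(ii) By unitary invariance, $\|MWM'\|_F^2$ is distributed as $\sum_{i,l}\sigma_i(M)^2\sigma_l(M')^2|W_{il}|^2$. Apply the triangle inequality for $\E_8$ and the bound $\E_8(|W_{il}|^2)=(8!)^{1/8}<4$.

(iii) $\|W^+\|_F^2$ is the sum of the inverse squared distances from each row to the span of the other rows. Each term is distributed as $\|g_{8\nu-\rho+1}\|^{-2}$, and so its $\E_8$ is at most $1/(8\nu-\rho-7)$. Hence $\E_8(\|W^+\|_F^2)\le3\nu/(5\nu-7)\le1$.
\end{proof}

\end{document}
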